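\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{oss}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The circular law for random $\alpha$-Toeplitz sequences with diverging $\alpha$ and mildly regular coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix $n^{-1/2}[\xi_{r-\alpha s}]_{r,s=0}^{n-1}$, built from i.i.d.\ variables of mean zero and variance one, is Toeplitz for $\alpha=1$ and has independent entries for $\alpha=n$. We prove that its eigenvalues become uniformly distributed on the unit disc, in probability, whenever $\alpha=\alpha_n\to\infty$, however slowly, provided that $\xi_0$ has a real or complex density which is H\"older continuous in $L^1$. If $\alpha_n/(\log n)^{12}\to\infty$, a power bound on small-ball probabilities suffices. Arbitrary laws, including random signs, are covered after a complex Gaussian perturbation of the variables of size $\tau_n\to0$ with $\log(1/\tau_n)=o(\alpha_n^{1/12})$. The conclusion persists if a square integrable symbol is added and if the matrix is multiplied by a deterministic unitary matrix. The main tool is a metric entropy bound for positive definite Toeplitz matrices.
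\end{abstract}
\noindent{\bf AMS SC:} 15B05, 15A18, 60B20.

\section{Introduction}\label{sec:intro}

An $\alpha$-Toeplitz matrix has the form $A_n=[a_{r-\alpha s}]_{r,s=0}^{n-1}$, so that each column is the previous one moved down by $\alpha$ places. With $n=5$ and $\alpha=2$ it reads
\[
A_n=\left[\begin{array}{ccccc}
a_0&a_{-2}&a_{-4}&a_{-6}&a_{-8}\\
a_1&a_{-1}&a_{-3}&a_{-5}&a_{-7}\\
a_2&a_{0}&a_{-2}&a_{-4}&a_{-6}\\
a_3&a_{1}&a_{-1}&a_{-3}&a_{-5}\\
a_4&a_{2}&a_{0}&a_{-2}&a_{-4}
\end{array}\right].
\]
Motivated by wavelets, subdivision and multigrid, Ngondiep, Serra-Capizzano and Sesana \cite{NSS} found the singular value distribution of these matrices when the $a_k$ are Fourier coefficients, and they proposed the eigenvalues as the next problem. For a fixed symbol and $\alpha\ge2$, later work points to a degenerate answer, namely a cluster at zero \cite{SS,Ng}. Random coefficients give richer spectra. For $\alpha$-circulants, whose eigenvalues are explicit, several limit laws were obtained by Bose, Mitra and Sen \cite{BMS}. For $\alpha$-Toeplitz matrices there is no such formula.

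Here we determine the eigenvalue distribution of random $\alpha$-Toeplitz matrices for every sequence $\alpha_n\to\infty$, assuming finite variance and a mild regularity of the law of the coefficients (Theorem \ref{main}). The limit is the circular law, as for $n^2$ independent entries \cite{TV}. This happens although the matrix has fewer than $(\alpha+1)n$ coefficients and a typical one is repeated about $n/\alpha$ times.

On the Hermitian side, the Marchenko--Pastur law is known for matrices stacked from a growing number of independent Hankel blocks \cite{Lou}, and the singular values of Gaussian models such as ours are described by \cite{BBH}. Such results do not determine the eigenvalues, because a few tiny singular values of $A_n-zI$ can change the limit. The closest circular laws known to us concern sparse matrices \cite{RT}, band matrices \cite{Han} and doubly stochastic variance profiles \cite{HS}. They too allow a parameter to diverge arbitrarily slowly, but they require independent entries. The result of \cite{AK} allows correlations that decay away from each entry. None of them applies to a matrix in which $n/\alpha$ rows are shifts of one another.

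Our starting point is that, for Gaussian coefficients, the covariance of $A_ny$ is determined by a single Toeplitz matrix of order $\lceil n/\alpha\rceil$. We show that, as $y$ ranges over $\C^n$, these matrices take only $e^{o(n)}$ values up to scaling and a small relative error, however ill conditioned they are. The classical Gaussian integral for an inverse determinant then gives a sharp lower bound for $\log|\det(A_n-zI)|$.

Several ingredients are borrowed. The reduction to determinants is Girko's (see \cite{BC}). The weighted determinants below are a restricted form of Gurvits' capacity \cite{Gur}. We use Lindeberg replacement as in \cite{Cha}, and the convexity device of \cite{GZ}. Smoothing a determinant by Gaussian noise goes back to \'Sniady \cite{Sni}; here the noise is itself $\alpha$-Toeplitz. Rotation invariance of Gaussian noise and truncation by resampling are also used in \cite{Han} and \cite{HS}, respectively.

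Section \ref{sec:tools} contains the definitions and the main statement. Section \ref{sec:gauss} treats Gaussian determinants, and Section \ref{sec:general} proves the theorem. Section \ref{sec:special} discusses special cases, and Section \ref{sec:fin} lists what remains open.

\section{General definitions and tools}\label{sec:tools}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the ordering of Hermitian matrices. The Fourier coefficients of $f$ are $\tilde f_k$, and $T_m(f)=[\tilde f_{t-t'}]_{t,t'=0}^{m-1}$. The variables $g_k$ are independent complex Gaussians with density $\pi^{-1}e^{-|\zeta|^2}$, independent of everything else. Constants $C,c>0$ never depend on $n$ or $\alpha$.

\begin{definition}
{\rm Put $\Sigma_\lambda(F,A)=\frac1n\sum_{j=1}^nF(\lambda_j(A))$. A sequence $\{A_n\}$ of random matrices {\em obeys the circular law} if, for all bounded continuous $F$ on $\C$,
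\[
\Sigma_\lambda(F,A_n)\longrightarrow\frac1\pi\int_{|z|<1}F(z)\,d^2z\qquad\text{in probability}.
\]}
\end{definition}

The corresponding potential is
\[
U(z)=\frac1\pi\int_{|w|<1}\log|z-w|^2\,d^2w=
\begin{cases}|z|^2-1,&|z|\le1,\\ \log|z|^2,&|z|>1.\end{cases}
\]

\subsection{The cases between $\alpha=1$ and $\alpha=n$}

No coefficient is repeated when $\alpha\ge n$, so we consider only $\alpha\le n$.

\begin{theorem}\label{main}
Let $2\le\alpha_n\le n$ and $\alpha_n\to\infty$. Let the $\xi_k$ be independent copies of a complex random variable $\xi_0$ with $\E\xi_0=0$ and $\E|\xi_0|^2=1$. Let $f\in L^2(-\pi,\pi)$ and
\[
A_n=[a_{r-\alpha_ns}]_{r,s=0}^{n-1},\qquad a_k=\tilde f_k+\frac{\xi_k+\tau_ng_k}{\sqrt n}.
\]
Assume one of the following, where $0<\beta\le1$ is a constant.
\begin{description}
\item[(a)] $\tau_n=0$, and $\xi_0$ has a density $\varrho$ on $\R$ or on $\C$ with $\|\varrho(\cdot+t)-\varrho\|_{L^1}\le C|t|^\beta$ for all $t$ in that space.
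\item[(b)] $\tau_n=0$, $\sup_\zeta\PP(|\xi_0-\zeta|\le r)\le Cr^\beta$ for all $r>0$, and $\alpha_n/(\log n)^{12}\to\infty$.
\item[(c)] $0<\tau_n\to0$ and $\log(1/\tau_n)=o(\alpha_n^{1/12})$.
\end{description}
Then, for all deterministic unitary matrices $V_n$, the sequence $\{V_nA_n\}$ obeys the circular law. Moreover, for every $z\in\C$,
\begin{equation}\label{logdet}
\E\left|\frac1n\log|\det(V_nA_n-zI)|^2-U(z)\right|\longrightarrow0.
\end{equation}
\end{theorem}

Condition (a) holds for every real density of bounded variation, such as the Gaussian, uniform and centered exponential ones. It also holds for the complex Gaussian and for the uniform law on a disc. The small-ball bound in (b) holds for all bounded densities, for the uniform law on the unit circle and for the Cantor law.

\subsection{Decomposition into Toeplitz blocks}

Fix $2\le\alpha\le n$ and put $N=2\alpha n$. For $x=(x_k)_{-\alpha n\le k<\alpha n}\in\C^N$ define
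\[
T(x)=n^{-1/2}[x_{r-\alpha s}]_{r,s=0}^{n-1}.
\]
No coefficient occurs twice in a row or in a column, so
\begin{equation}\label{ds}
\E\,T(g)^*T(g)=\E\,T(g)T(g)^*=I.
\end{equation}

For $0\le c<\alpha$ let $m_c=\lceil(n-c)/\alpha\rceil$, and let $E_c$ be the $n\times m_c$ matrix whose columns are the unit vectors $e_{c+\alpha t}$, $0\le t<m_c$. We set $m=m_0$, so that $m_c\le m\le2n/\alpha$. The rows congruent to $c$ modulo $\alpha$ form the rectangular Toeplitz matrix
\[
T^{(c)}(x)=E_c^*T(x)=n^{-1/2}[x_{c+\alpha(t-s)}]_{0\le t<m_c,\ 0\le s<n}.
\]
Different blocks involve disjoint sets of coefficients.

\begin{definition}
{\rm Let $P$ be a positive definite matrix of order $m$, and let $P_c$ be its leading principal submatrix of order $m_c$. Put
\[
Q_P=\sum_cE_cP_cE_c^*,\qquad R_P=\alpha\,\E\big[T^{(0)}(g)^*P^{-1}T^{(0)}(g)\big].
\]
For an $n\times n$ matrix $A$ and $\eta,\varepsilon>0$ define
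\begin{align*}
D_P(A,\eta)&=\log\det(A^*Q_P^{-1}A+\eta^2R_P)+\log\det Q_P,\\
\Lambda_\varepsilon(A)&=\E_g\log|\det(A+\varepsilon T(g))|^2 .
\end{align*}}
\end{definition}

The function $D_P$ does not change when $P$ is multiplied by a positive number. Since $R_P\succ0$ and $R_I=(\alpha m/n)I$,
\begin{equation}\label{trivial}
D_P(A,\eta)\ge\log|\det A|^2,\qquad D_I(A,\eta)\le\log\det(A^*A+2\eta^2I).
\end{equation}

\begin{lemma}\label{basic}
For every $A$ and $\varepsilon>0$ we have $\E|\det(A+\varepsilon T(g))|^{-1/n}\le Cn/\varepsilon$. Moreover, $\Lambda_\varepsilon(A)$ is a finite convex function of $\log\varepsilon$, with slopes in $[0,2n]$.
\end{lemma}

\begin{proof}
Let $x^0$ equal $1$ at the $\alpha$ indices $c-\alpha(m_0+\cdots+m_{c-1})$, and $0$ elsewhere. Then $\sqrt n\,T(x^0)$ is a permutation matrix. Write $g=g'+\zeta x^0/\sqrt\alpha$, where $\zeta$ is a standard complex Gaussian independent of $g'$. Given $g'$, the determinant has the form $\pm\prod_{i=1}^n(\varepsilon\zeta/\sqrt{n\alpha}-t_i)$. H\"older's inequality and $\sup_t\E|\zeta-t|^{-1}<\infty$ give the first claim, and hence finiteness.

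The law of $g$ is invariant under multiplication by $e^{i\theta}$. Thus $\Lambda_\varepsilon(A)$ is the expected average of $\log|\det(A+wT(g))|^2$ over $|w|=\varepsilon$. The determinant is a polynomial of degree at most $n$ in $w$, and Jensen's formula gives the rest.
\end{proof}

\section{Determinants of Gaussian $\alpha$-Toeplitz matrices}\label{sec:gauss}

\subsection{A covering lemma for positive definite Toeplitz matrices}

\begin{lemma}\label{net}
There is a set $\Net\ni I$ of positive definite matrices of order $m$, with $\log|\Net|\le Cn\alpha^{-1/4}$, that has the following property. For every positive trigonometric polynomial $w$ of degree less than $n$ and mean $1$, some $P\in\Net$ satisfies
\[
e^{-1/\alpha}P\preceq T_m(w)\preceq e^{1/\alpha}P.
\]
\end{lemma}

\begin{proof}
{\em Step 1: choice of a grid.} By the Fej\'er--Riesz theorem, $w(\theta)$ is a constant times $\prod_i|e^{i\theta}-\zeta_i|^2$, with fewer than $n$ factors and $0<|\zeta_i|<1$. Put $h=\pi/n$. Consider the $4n$ offsets $\omega=ph/(4n)$, $0\le p<4n$, and let $d_i(\omega)$ be the distance from $\arg\zeta_i$ to $\omega+h\mathbb Z$.

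For each $i$, at most two offsets have $d_i(\omega)<h/(4n)$. After discarding all of these, at least $2n$ offsets remain. For each $i$, the sum of $\log(h/d_i(\omega))$ over the remaining offsets is at most $2\sum_{q=1}^{2n}\log(4n/q)\le Cn$. We can therefore fix $\omega$ with $\sum_i\log(h/d_i)\le Cn$.

With $r=|\zeta_i|$ and $t=\theta-\arg\zeta_i$, we have
\[
\psi_i(\theta):=\log|e^{i\theta}-\zeta_i|^2=\log\big((1-r)^2+4r\sin^2(t/2)\big),\qquad
|\psi_i''(\theta)|\le\frac1{2\sin^2(t/2)}.
\]
Take the second differences of $\psi_i$ along one period of the grid. By the bound on $\psi_i''$, those centered at distance at least $2h$ from $\arg\zeta_i$ have absolute sum at most $C$. There are at most four others, and the formula for $\psi_i$ bounds each by $C+C\log(h/d_i)$. Setting
\[
\phi_j=\log w(\omega+jh)-\log w(\omega),\qquad s_j=\phi_{j+1}-\phi_j,\qquad v_j=\sum_{l=1}^j|s_l-s_{l-1}|,
\]
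we obtain $v_{2n}\le Cn$. Since the $s_j$ sum to zero over a period, also $|s_0|\le Cn$.

{\em Step 2: a coarse code.} Let $b=\lceil\alpha^{1/3}\rceil\ge2$. Call $j\in[0,2n)$ a knot if $b$ divides $j$ or $\lfloor v_j/b\rfloor>\lfloor v_{j-1}/b\rfloor$. There are at most $Cn/b$ knots. Let $j$ be a knot and $j'$ the next one, or $j'=2n$ if there is none. Then $j'-j\le b$ and $|s_l-s_j|<b$ for $j\le l<j'$. Hence
\begin{equation}\label{code}
\big|\phi_l-\lfloor\phi_j\rfloor-(l-j)\lfloor s_j\rfloor\big|\le2b^2,\qquad j\le l\le j'.
\end{equation}

The code of $w$ consists of $\omega$, the set of knots, and the integers $\lfloor s_j\rfloor$ and $\lfloor\phi_j\rfloor$ at the knots. Each of these four items has at most $\exp(C(n/b)\log b)$ possibilities, given the preceding ones. This is clear for $\omega$ and for the knots. The first rounded slope and the increments of the rounded slopes form an integer vector of dimension at most $Cn/b$ and $\ell^1$ norm at most $Cn$. Finally $\phi_0=0$, and (\ref{code}) leaves at most $Cb^2$ choices for each successive $\lfloor\phi_j\rfloor$.

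The rule with the $2n$ nodes $\omega+jh$ integrates trigonometric polynomials of degree less than $2n$ exactly. Therefore
\[
q^*T_m(w)q=\frac1{2n}\sum_{j=0}^{2n-1}w(\omega+jh)\Big|\sum_{t<m}q_te^{it(\omega+jh)}\Big|^2,\qquad q\in\C^m .
\]
Suppose that $w$ and $w'$ have the same code. By (\ref{code}), $w/w'$ is constant on the grid up to a factor $e^{\pm4b^2}$. Both functions have grid average $1$, so
\begin{equation}\label{coarse}
e^{-8b^2}T_m(w')\preceq T_m(w)\preceq e^{8b^2}T_m(w').
\end{equation}

{\em Step 3: refinement.} For each code that occurs, fix a matrix $P'=T_m(w')$ with that code. The Hermitian Toeplitz matrices of order $m$ form a real space of dimension $2m-1$, which we equip with the norm $\|P'^{-1/2}(\cdot)P'^{-1/2}\|$. By (\ref{coarse}), the matrices with the given code lie in a ball of radius $e^{8b^2}$. By comparison of volumes, a maximal $e^{-8b^2}/(2\alpha)$-separated subset of them has at most $(C\alpha e^{16b^2})^{2m}$ elements. For every $w$ with this code, some $P$ in the subset satisfies
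\[
\pm(T_m(w)-P)\preceq\frac{e^{-8b^2}}{2\alpha}P'\preceq\frac1{2\alpha}P,
\]
which implies the required inequalities. Let $\Net$ be the union of these subsets and $\{I\}$. Then
\[
\log|\Net|\le C(n/b)\log b+Cm(b^2+\log\alpha)\le Cn\alpha^{-1/4}.\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{lower}
For every $n\times n$ matrix $A$, every $\varepsilon\in[1/n,1]$ and every $\eta>0$,
\begin{equation}\label{eq:lower}
\Lambda_\varepsilon(A)\ge\min_{P\in\Net}D_P(A,\eta)-2n\frac{\eta^2}{\varepsilon^2}-Cn\alpha^{-1/4}-C\log(2+\|A\|).
\end{equation}
Moreover, for every unitary $V$ and every $z\in\C$,
\begin{equation}\label{eq:sharp}
\Lambda_1(-zV^*)\ge nU(z)-Cn\alpha^{-1/4}-C\log(2+|z|).
\end{equation}
\end{proposition}

\begin{proof}
Put $W=A+\varepsilon T(g)$ and $\kappa=(n^8(2+\|A\|))^{-n}$. We first check that
\begin{equation}\label{kappa}
\E\log\det(W^*W+\kappa^2I)\le\Lambda_\varepsilon(A)+C.
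\end{equation}
We have $\log(1+t^2)\le4nt^{1/(2n)}$ for $t\ge0$, and $\sigma_{\min}(W)^{-1}\le\|W\|^{n-1}/|\det W|$. By the Cauchy--Schwarz inequality and Lemma \ref{basic}, the difference of the two expectations is at most
\[
4n^2\kappa^{1/(2n)}\big(\E(1+\|W\|)\big)^{1/2}\big(\E|\det W|^{-1/n}\big)^{1/2}\le C.
\]

For $y\in\C^n$ put $y(\theta)=\sum_sy_se^{is\theta}$. The Gaussian vector $T^{(0)}(g)y$ has covariance $\Gamma_y=T_m(|y(\cdot)|^2/n)$. The vectors $T^{(c)}(g)y$ are independent, and their covariances are leading submatrices of $\Gamma_y$. Set $P_y=I+\varepsilon^2\Gamma_y$. Two Gaussian integrations give
\begin{align}
\E\det(W^*W+\kappa^2I)^{-1}&=\pi^{-n}\int_{\C^n}e^{-\kappa^2\|y\|^2}\,\E e^{-\|Wy\|^2}\,dy\notag\\
&=\pi^{-n}\int_{\C^n}e^{-\kappa^2\|y\|^2}\,\frac{\exp(-y^*A^*Q_{P_y}^{-1}Ay)}{\det Q_{P_y}}\,dy.\label{integral}
\end{align}

The matrix $P_y$ is generated by a positive trigonometric polynomial of degree less than $n$ and mean $t_y=1+\varepsilon^2\|y\|^2/n$. By Lemma \ref{net}, $\C^n$ is covered by the cells
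\[
\big\{y:\ e^{-1/\alpha}P\preceq P_y/t_y\preceq e^{1/\alpha}P,\quad e^{l/\alpha}\le t_y<e^{(l+1)/\alpha}\big\},
\]
where $P\in\Net$ and $l=0,1,\ldots$ On such a cell, with $P'=e^{(l+2)/\alpha}P$, we have $e^{-3/\alpha}P'\preceq P_y\preceq P'$. Consequently
\[
Q_{P_y}^{-1}\succeq Q_{P'}^{-1},\qquad\det Q_{P_y}\ge e^{-3n/\alpha}\det Q_{P'},\qquad\|y\|^2\ge e^{l/\alpha}-1,
\]
and
\begin{equation}\label{constraint}
\varepsilon^2y^*R_{P'}y=\alpha\tr(P'^{-1}\varepsilon^2\Gamma_y)\le\alpha m\le2n.
\end{equation}

Multiply the integrand of (\ref{integral}) by $\exp(2n\eta^2/\varepsilon^2-\eta^2y^*R_{P'}y)$, which is at least $1$ on the cell. Insert the preceding bounds and extend the resulting Gaussian integral to $\C^n$. Since $D_{P'}=D_P$, the cell contributes at most
\[
\exp\Big(\frac{3n}\alpha+2n\frac{\eta^2}{\varepsilon^2}-D_P(A,\eta)\Big)\exp\big(-\kappa^2(e^{l/\alpha}-1)\big).
\]
The sum of the last factor over $l$ is at most $C\alpha\log(1/\kappa)$. The logarithm of this bound is at most $C\log n+C\log(2+\|A\|)$, and $\log n\le Cn\alpha^{-1/4}$. Summing over $P\in\Net$, and using Jensen's inequality and (\ref{kappa}), we obtain (\ref{eq:lower}).

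For (\ref{eq:sharp}), put $\Phi(S)=\E\,T(g)^*ST(g)$. On the same cell,
\[
\varepsilon^2y^*\Phi(Q_{P'}^{-1})y=\tr\big(Q_{P'}^{-1}(Q_{P_y}-I)\big)\le n.
\]
Using this instead of (\ref{constraint}) gives (\ref{eq:lower}) with $R_P$ replaced by $\Phi(Q_P^{-1})$ and $2n$ replaced by $n$.

By (\ref{ds}), the positive map $\Phi$ preserves the identity and the trace. The eigenvalues of $\Phi(S)$ are thus obtained from those of $S\succ0$ by a doubly stochastic matrix, and so $\det\Phi(S)\ge\det S$. Concavity of $\log\det$ now gives, for $S=Q_P^{-1}$,
\[
\log\det\big(|z|^2VSV^*+\eta^2\Phi(S)\big)-\log\det S\ge n\log(|z|^2+\eta^2).
\]
Up to the stated errors, $\Lambda_1(-zV^*)$ is therefore at least $n\log(|z|^2+\eta^2)-n\eta^2$. Take $\eta^2=1-|z|^2$ if $|z|<1$, and let $\eta\to0$ otherwise.
\end{proof}

\subsection{The upper bound}

We use \cite[Theorem 2.7]{BBH}, which reads as follows. Let $G=G_0+\sum_i\gamma_iG_i$, with independent real standard Gaussians $\gamma_i$. Put $\sigma^2=\max\{\|\sum_iG_i^*G_i\|,\|\sum_iG_iG_i^*\|\}$, and let $v^2$ be the norm of the covariance matrix of the entries of $G$. Let $G_{\rm free}$ be obtained by replacing the $\gamma_i$ with free standard semicircular elements. Then, for the normalized traces and all integers $p\ge1$,
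\[
\Big|\big(\E\,\overline{\tr}\,|G|^{2p}\big)^{1/(2p)}-\big(\overline{\tr}\,|G_{\rm free}|^{2p}\big)^{1/(2p)}\Big|\le2p^{3/4}(v\sigma)^{1/2}.
\]

\begin{lemma}\label{upper}
If $\alpha_n\to\infty$ and the $V_n$ are unitary, then
\[
\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \frac1n\E D_I(T(g)-zV_n^*,\eta)\le U(z).
\]
\end{lemma}

\begin{proof}
Take $G=V_nT(g)-zI$, which has the same singular values as $T(g)-zV_n^*$. By (\ref{ds}), $\sigma=1$. The matrices $T(e_k)$ have disjoint supports, so $v^2=\max_k\|T(e_k)\|_F^2\le2/\alpha_n$.

We have $G_{\rm free}+z=\sum_kV_nT(e_k)\otimes c_k$, with free circular elements $c_k$. Its $*$-moments are sums over noncrossing pairings that join starred with unstarred factors. Each pairing contributes $1$, as one sees by repeatedly removing an adjacent pair with (\ref{ds}). Hence $G_{\rm free}+z$ is a standard circular element $c$.

The moments of the mean eigenvalue distribution of $G^*G$ thus converge to those of the compactly supported law $\nu_z$ of $|c-z|^2$. By (\ref{trivial}), the inner upper limit is at most $\int\log(t+2\eta^2)\,d\nu_z(t)$. Finally $\int\log t\,d\nu_z(t)=U(z)$, because the Brown measure of $c$ is uniform on the unit disc \cite{HL}.
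\end{proof}

\section{Eigenvalues of random $\alpha$-Toeplitz matrices}\label{sec:general}

\subsection{Some preparatory results}

The point of the next lemma is that its bounds do not depend on the conditioning of $P$.

\begin{lemma}\label{compare}
Let $A$ be any $n\times n$ matrix, $0<\eta\le1$ and $K\ge1$.
\begin{description}
\item[(i)] For every $P$, the function $x\mapsto D_P(A+T(x),\eta)$ on $\C^N$ is Lipschitz with constant $\ell=\eta^{-1}\sqrt{n/\alpha}$.
\item[(ii)] Let $x$ have i.i.d.\ centered coordinates, with $\E|x_0|^2=t^2\le2$ and $\E|x_0|^3\le CK$. Then, for every $P$,
\[
\big|\E D_P(A+T(x),\eta)-\E D_P(A+tT(g),\eta)\big|\le\frac{CKn}{\eta^3\sqrt\alpha}.
\]
\item[(iii)] If in addition $|x_0|\le CK$, or if $x=tg$, then
\[
\E\max_{P\in\Net}\big|D_P(A+T(x),\eta)-\E D_P(A+tT(g),\eta)\big|\le\frac{CKn}{\eta^3\sqrt\alpha}.
\]
\end{description}
\end{lemma}

\begin{proof}
Put $\theta_j=\pi j/n$, with $j$ taken modulo $2n$. Define a unitary change of variables by $x_{c+\alpha l}=(2n)^{-1/2}\sum_j\hat x_{c,j}e^{il\theta_j}$, $-n\le l<n$. Let
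\[
u_{c,j}=n^{-1/2}(e^{ip\theta_j})_{0\le p<m_c},\qquad v_j=(2n)^{-1/2}(e^{is\theta_j})_{0\le s<n}.
\]
Then $T^{(c)}(x)=\sum_j\hat x_{c,j}u_{c,j}v_j^*$. Hence $R_P=\sum_j\rho_jv_jv_j^*$, where $\rho_j=\alpha u_{0,j}^*P^{-1}u_{0,j}$. It follows that
\[
B(x):=Q_P^{-1/2}T(x)R_P^{-1/2}=\sum_{c,j}\hat x_{c,j}\,\tilde u_{c,j}\tilde v_j^*,
\]
with $\tilde u_{c,j}=\rho_j^{-1/2}E_cP_c^{-1/2}u_{c,j}$ and $\tilde v_j=\rho_j^{1/2}R_P^{-1/2}v_j$.

We have $\sum_j\tilde v_j\tilde v_j^*=I$, and vectors $\tilde u_{c,j}$ with different $c$ are orthogonal. The formula $u^*P^{-1}u=\max_{q\ne0}|q^*u|^2/(q^*Pq)$ gives $u_{c,j}^*P_c^{-1}u_{c,j}\le u_{0,j}^*P^{-1}u_{0,j}$, that is, $\|\tilde u_{c,j}\|^2\le1/\alpha$. With $B_k=B(e_k)$ we deduce
\begin{equation}\label{hs}
\|B(x)\|_F^2\le\sum_j\Big\|\sum_c\hat x_{c,j}\tilde u_{c,j}\Big\|^2\le\frac{\|x\|^2}\alpha,\qquad
\sum_k\|B_k\|_F^2=\sum_{c,j}\|\tilde u_{c,j}\|^2\|\tilde v_j\|^2\le n.
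\end{equation}
For $\|G\|\le1$, Bessel's inequality also gives
\begin{equation}\label{pseudo}
\Big|\sum_k\tr(GB_kGB_k)\Big|=\Big|\sum_{c,j}(\tilde v_j^*G\tilde u_{c,-j})(\tilde v_{-j}^*G\tilde u_{c,j})\Big|
\le\sum_{c,j}|\tilde v_j^*G\tilde u_{c,-j}|^2\le\frac n\alpha .
\end{equation}

Up to an additive constant, $D_P(A+T(x),\eta)=\Psi(Y_0+B(x)/\eta)$, where $Y_0$ is fixed and $\Psi(Y)=\log\det(I+Y^*Y)$. The function $\Psi$ is $\sqrt n$-Lipschitz in the Frobenius norm, so (\ref{hs}) proves (i).

For (ii), write $\Psi(Y)=\log\det M$ with $M=\left[\begin{smallmatrix}I&Y\\-Y^*&I\end{smallmatrix}\right]$, and note that $\|M^{-1}\|\le1$. The third derivative of $\Psi$ in a direction $Z$ is therefore at most $C\|Z\|_F^3$ in modulus. Replace the $x_k$, one at a time, by centered Gaussians $x_k'$ with the same covariance in $\R^2$. By Taylor's formula and (\ref{hs}), the expectation changes in total by at most
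\[
CK\eta^{-3}\sum_k\|B_k\|_F^3\le CK\eta^{-3}n\alpha^{-1/2}.
\]
The second derivative of $\Psi$ in the direction $\zeta B_k$ equals $-2\operatorname{Re}(\zeta^2\tr(GB_kGB_k))$ plus a multiple of $|\zeta|^2$, where $G$ is the lower left block of $M^{-1}$. Differentiate the expectation along $\sqrt s\,x'+\sqrt{1-s}\,tg$, $0\le s\le1$, and integrate by parts. The terms in $|\zeta|^2$ cancel because the variances agree. By (\ref{pseudo}), the remaining terms are bounded by $Cn/(\alpha\eta^2)$. This proves (ii).

For (iii) we use Talagrand's inequality. A convex $\ell$-Lipschitz function of independent complex variables bounded by $K$ deviates from its mean by more than $r$ with probability at most $C\exp(-cr^2/(K\ell)^2)$. For standard Gaussian variables the same bound holds with $K=1$; see \cite[Section 2.1]{Tao}.

The second derivative of $\log(1+s^2)$ is even and integrable. Splitting it into positive and negative parts gives $\log(1+s^2)=\varphi_1(s)-\varphi_2(s)$, with even convex Lipschitz functions $\varphi_i$. The functions $\sum_j\varphi_i(\sigma_j(Y))$ are convex and $C\sqrt n$-Lipschitz in $Y$. Hence each $D_P(A+T(x),\eta)$ satisfies the tail bound above. By a union bound, the expected maximal deviation from the mean over $P\in\Net$ is at most
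\[
CK\ell\sqrt{1+\log|\Net|}\le CKn/(\eta\sqrt\alpha).
\]
Together with (ii), this proves (iii).
\end{proof}

From now on we work in the setting of Theorem \ref{main}, with $\alpha=\alpha_n$ large and $z$ fixed. Constants may depend on $z$, on $f$ and on the law of $\xi_0$. Put
\[
A_0=-zV_n^*,\qquad\mathbf f=(\sqrt n\,\tilde f_k)_k,\qquad X=A_0+T(\mathbf f+\xi),\qquad H(\varepsilon)=\E\Lambda_\varepsilon(X).
\]
Then $\|\mathbf f\|^2\le Cn=o(N)$, and $V_nA_n-zI=V_n(X+\tau_nT(g))$.

We truncate at the level $K=\alpha^{1/6}$. Let $\xi_k^\flat=\xi_k$ if $|\xi_k|\le K$. Otherwise, let $\xi_k^\flat$ be a fresh sample from the law of $\xi_0$ conditioned on $|\xi_0|\le K$. Then $\xi^\flat_k$ is independent of $\xi_k1_{|\xi_k|>K}$. We have $\xi=x+x^\sharp+x^\circ$, where
\begin{equation}\label{split}
x_k=\xi_k^\flat-\E\xi_k^\flat,\qquad x_k^\sharp=\xi_k1_{|\xi_k|>K}+\E\xi_k^\flat,\qquad x_k^\circ=-\xi_k^\flat1_{|\xi_k|>K}.
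\end{equation}
The vectors $x$ and $x^\sharp$ are independent. Moreover $|x_k|\le2K$, $\E|x_k^\circ|^2\le K^{-2}$ and $\E|x_k^\sharp|^2\to0$. The variance $t^2$ of $x_k$ is at most $1$ and tends to $1$.

\begin{lemma}\label{fixed}
Fix $0<\eta\le1$. If the random vector $\tilde x$ satisfies $\E\|\tilde x-\xi\|^2=o(N)$, then
\[
\E\max_{P\in\Net}\big|D_P(A_0+T(\tilde x),\eta)-\E D_P(A_0+T(g),\eta)\big|=o(n).
\]
\end{lemma}

\begin{proof}
We have $\E\|\tilde x-x/t\|^2=o(N)$. By Lemma \ref{compare}(i), replacing $\tilde x$ by $x/t$ costs $o(\ell\sqrt N)=o(n)$. Now apply Lemma \ref{compare}(iii) to $x/t$, noting that $K/\sqrt\alpha\to0$.
\end{proof}

\subsection{The determinant under a very small smoothing}

Proposition \ref{lower} and Lemma \ref{compare} are effective only for moderate $\varepsilon$. We show that $H$ is almost flat there. Convexity then carries the lower bound to much smaller scales. This step uses only the first two moments of $\xi_0$.

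\begin{proposition}\label{small}
If $\tau=\tau(n)\in(0,1]$ and $\log(1/\tau)=o(\alpha^{1/12})$, then $\liminf_nH(\tau)/n\ge U(z)$.
\end{proposition}

\begin{proof}
Put $\varepsilon_0=\alpha^{-1/24}$ and $\eta=\alpha^{-1/12}$, and let $\varepsilon\in[\varepsilon_0,1]$. We write $a\lesssim b$ for $a\le b+Cn\alpha^{-1/12}$. Each of the quantities
\[
\frac{\eta^2}{\varepsilon^2},\qquad\alpha^{-1/4},\qquad\frac K{\eta^3\sqrt\alpha},\qquad\frac{\ell\,\E\|x^\circ\|}n\le\frac{\sqrt2}{\eta K}
\]
is $O(\alpha^{-1/12})$. All matrices below have expected squared Frobenius norm $O(n)$, so the last term of (\ref{eq:lower}) has expectation $O(\log n)$. Thus the errors in (\ref{eq:lower}) and in Lemma \ref{compare}, and the cost of deleting $x^\circ$, are all absorbed by $\lesssim$.

Let $A=A_0+T(\mathbf f+x^\sharp)$. It is independent of $x$, and $X=A+T(x+x^\circ)$. Define
\[
M_s(A)=\min_{P\in\Net}\E_gD_P(A+sT(g),\eta).
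\]
We apply (\ref{eq:lower}), then Lemma \ref{compare}(i), then Lemma \ref{compare}(iii) conditionally on $A$, and finally (\ref{trivial}):
\begin{equation}\label{Hlow}
H(\varepsilon)\gtrsim\E\min_{P\in\Net}D_P(X,\eta)\gtrsim\E\min_{P\in\Net}D_P(A+T(x),\eta)\gtrsim\E M_t(A)\ge\E\Lambda_t(A).
\end{equation}

For the opposite bound let $s^2=t^2+\varepsilon^2$, and let $P=P(A)$ attain $M_s(A)$. By (\ref{trivial}) and Lemma \ref{compare}(i),(ii),
\[
H(\varepsilon)\le\E D_P(X+\varepsilon T(g),\eta)\lesssim\E D_P(A+T(x+\varepsilon g),\eta)\lesssim\E M_s(A).
\]
The Gaussian case of Lemma \ref{compare}(iii), followed by (\ref{eq:lower}), gives
\[
\E M_s(A)\lesssim\E\min_{P\in\Net}D_P(A+sT(g),\eta)\lesssim\E\Lambda_\varepsilon(A+sT(g))=\E\Lambda_{\sqrt{t^2+2\varepsilon^2}}(A).
\]
By Lemma \ref{basic}, the last term is at most $\E\Lambda_t(A)+2n\varepsilon^2/t^2$. Since $\alpha^{-1/12}\le\varepsilon^2$, comparison with (\ref{Hlow}) yields
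\begin{equation}\label{flat}
|H(\varepsilon)-\E\Lambda_t(A)|\le Cn\varepsilon^2,\qquad\varepsilon_0\le\varepsilon\le1.
\end{equation}

In particular $H(2\varepsilon_0)-H(\varepsilon_0)\le Cn\alpha^{-1/12}$. The function $H$ is convex and nondecreasing in $\log\varepsilon$, so its slope to the left of $\varepsilon_0$ is at most $Cn\alpha^{-1/12}$. Using (\ref{flat}) again, we find for all $\tau\in(0,1]$ and $\varepsilon\in[\varepsilon_0,1]$ that
\begin{equation}\label{slope}
H(\tau)\ge H(\varepsilon)-Cn\big(\varepsilon^2+\alpha^{-1/12}\log(1/\tau)\big).
\end{equation}

Now keep $\varepsilon$ fixed as $n\to\infty$. Use (\ref{eq:lower}) with $\varepsilon^2$ in place of $\eta$, then Lemma \ref{fixed}, (\ref{trivial}) and (\ref{eq:sharp}). This gives
\[
H(\varepsilon)\ge\Lambda_1(A_0)-2n\varepsilon^2-o(n)\ge nU(z)-2n\varepsilon^2-o(n).
\]
Insert this in (\ref{slope}), let $n\to\infty$, and then let $\varepsilon\to0$.
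\end{proof}

\subsection{Removal of the smoothing}

\begin{lemma}\label{ratio}
Let $p\not\equiv0$ be a polynomial on $\C^N$ of degree at most $2$ in each variable. Let $\gamma$ be a real standard Gaussian vector. For $x^0\in\C^N$ and $0<\tau\le s$,
\[
\E\left|\frac{p(x^0+s\gamma+\tau g)}{p(x^0+s\gamma)}\right|^{1/4}\le\big(1+C(\tau/s)^{1/4}\big)^N.
\]
\end{lemma}

\begin{proof}
We may assume $x^0=0$ and $s=1$. For complex $a,b$ we have $\E|a+b\gamma_1|^{-2/3}\le C\max(|a|,|b|)^{-2/3}$. Factoring a nonzero polynomial $q(t)=q_0+q_1t+q_2t^2$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{quad}
\E|q(\gamma_1)|^{-1/3}\le C(\max_i|q_i|)^{-1/3}.
\end{equation}

We argue by induction on $N$, the case $N=0$ being trivial. Write $p(t,y)=p_0(y)+tp_1(y)+t^2p_2(y)$. Let $y$ and $y'$ consist of the last $N-1$ coordinates of $\gamma$ and of $\gamma+\tau g$. With $w_1=\tau g_1$ and $w_2=\tau g_1(2\gamma_1+\tau g_1)$,
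\[
\left|\frac{p(\gamma+\tau g)}{p(\gamma)}\right|^{1/4}\le\left|\frac{p(\gamma_1,y')}{p(\gamma_1,y)}\right|^{1/4}
+\sum_{i=1}^2\left|\frac{p_i(y')}{p_i(y)}\right|^{1/4}\left|\frac{w_ip_i(y)}{p(\gamma_1,y)}\right|^{1/4},
\]
where terms with $p_i\equiv0$ are omitted. The induction hypothesis applies to the first term, conditionally on $\gamma_1$. In each other term, integrate first over $\gamma_1$ and $g_1$. By (\ref{quad}) and H\"older's inequality, the second factor contributes at most $C\tau^{1/4}$. The induction hypothesis then applies to the first factor.
\end{proof}

\begin{proposition}\label{remove}
Under (a) or (b) there is $\tau=\tau(n)\in(0,1]$, with $\log(1/\tau)=o(\alpha^{1/12})$, such that $\E\log|\det X|^2\ge H(\tau)-o(n)$.
\end{proposition}

\begin{proof}
The polynomial $p(y)=\det(A_0+T(\mathbf f+y))$ is nonzero by Lemma \ref{basic}. Since $\xi_0$ has no atoms, $p(\xi)\ne0$ almost surely. It suffices to show that $\E J(\xi)=o(n)$, where
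\[
J(y)=\log^+|p(y+\tau g)/p(y)|.
\]

{\em Case (b).} The degree of $p$ in each variable is at most $m$. Change $\xi_k$ into $\xi_k+\tau g_k$ one coordinate at a time. Each step increases $\log|p|$ by at most $\sum_\zeta\log(1+\tau|g_k|/|\xi_k-\zeta|)$, where $\zeta$ runs over at most $m$ roots, which are independent of $(\xi_k,g_k)$. The small-ball bound gives $\sup_\zeta\E|\xi_0-\zeta|^{-\beta/2}<\infty$. Hence
\[
\E J(\xi)\le CNm\tau^{\beta/2}\le Cn^2\tau^{\beta/2}.
\]
Take $\tau=n^{-4/\beta}$. Then $\log(1/\tau)=O(\log n)=o(\alpha^{1/12})$.

{\em Case (a).} For $0<s\le1/2$, let $\nu$ be the convolution of $(1-s)\varrho+s\varrho_0$ with the centered Gaussian density of variance $s^2$ in each real coordinate. Here $\varrho_0(y)=ce^{-|y|}$ is a probability density on the same space as $\varrho$. Then
\[
\|\varrho-\nu\|_{L^1}\le Cs^\beta,\qquad cse^{-|y|}\le\nu(y)\le Cs^{-2}.
\]
The event $\{\varrho(\xi_0)>2\nu(\xi_0)\}$ has probability at most $2\|\varrho-\nu\|_{L^1}$. In particular $\PP(\varrho(\xi_0)>Cs^{-2})\le Cs^\beta$ for all such $s$, so $\log^+\varrho(\xi_0)$ is square integrable. Therefore $\log^+(\varrho/\nu)(\xi_0)$ has $L^2$ norm at most $C\log(1/s)$. Splitting according to whether $\varrho\le2\nu$, we obtain
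\begin{equation}\label{kl}
\int\varrho\log\frac\varrho\nu\le2\|\varrho-\nu\|_{L^1}+Cs^{\beta/2}\log(1/s)\le Cs^{\beta/4}.
\end{equation}

In each residue class $c$, pass to the real orthonormal basis of discrete sines and cosines. The map $T$ sends each basis vector to a matrix of rank at most $2$, so $p$ has degree at most $2$ in each new coordinate. The laws of $\gamma$ and $g$ are unchanged. A vector $y$ with law $\nu^{\otimes N}$ can be written as $x^0+s\gamma$ with $x^0$ independent of $\gamma$. Lemma \ref{ratio} thus gives
\[
\E e^{J(y)/4}\le2\exp\big(CN(\tau/s)^{1/4}\big).
\]
The entropy inequality $\E_\mu Z\le\int\log(d\mu/d\mu')\,d\mu+\log\E_{\mu'}e^Z$, together with (\ref{kl}), now yields
\[
\E J(\xi)\le C+CN\big(s^{\beta/4}+(\tau/s)^{1/4}\big).
\]
Take $s=\alpha^{-8/\beta}$ and $\tau=s^2$. Then $\E J(\xi)\le C+Cn/\alpha$ and $\log(1/\tau)=O(\log\alpha)$.
\end{proof}

\subsection{Eigenvalue distribution for the $\alpha$-Toeplitz sequences}

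\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
U_n(z)=\frac1n\log|\det(V_nA_n-zI)|^2=\frac1n\log|\det(X+\tau_nT(g))|^2.
\]
We have $\liminf_n\E U_n(z)\ge U(z)$. In case (c) this is Proposition \ref{small}. In cases (a) and (b) it follows from Propositions \ref{small} and \ref{remove}.

On the other hand, $nU_n(z)\le D_I(X+\tau_nT(g),\eta)$ for every $\eta>0$. Apply Lemma \ref{fixed} with $\tilde x=\mathbf f+\xi+\tau_ng$, and then Lemma \ref{upper}. This shows that $\E(U_n(z)-U(z))^+\to0$. The two bounds together prove (\ref{logdet}).

Let $\Omega\subset\C$ be compact. By Jensen's and Schur's inequalities,
\[
\E\int_\Omega U_n^2\le C_\Omega\Big(1+\frac1n\E\sum_j|\lambda_j(V_nA_n)|^2\Big)\le C_\Omega\Big(1+\frac1n\E\|A_n\|_F^2\Big),
\]
which is bounded in $n$. Thus (\ref{logdet}) and uniform integrability give $\E\int_\Omega|U_n-U|\to0$. For smooth compactly supported $F$ it follows that, in probability,
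\[
\Sigma_\lambda(F,V_nA_n)=\frac1{4\pi}\int U_n\,\Delta F\longrightarrow\frac1{4\pi}\int U\,\Delta F=\frac1\pi\int_{|z|<1}F.
\]
The limit is a probability measure, so the convergence extends to all bounded continuous $F$.
\end{proof}

\section{Special cases and observations}\label{sec:special}

In this section $f=0$ and $\tau_n=0$. Since case (a) imposes no rate on $\alpha_n$, it also gives information for a large fixed $\alpha$.

\begin{corollary}
Let $\xi_0$ have mean zero, variance one and a density as in (a). For every bounded continuous $F$,
\[
\lim_{\alpha\to\infty}\ \sup_{n\ge\alpha}\ \E\left|\Sigma_\lambda\big(F,n^{-1/2}[\xi_{r-\alpha s}]_{r,s=0}^{n-1}\big)-\frac1\pi\int_{|z|<1}F\right|=0.
\]
\end{corollary}

\begin{proof}
Otherwise the error stays away from zero along pairs $(n_j,\alpha_j)$ with $\alpha_j\to\infty$ and $n_j$ strictly increasing. Choosing $\alpha=n$ for the remaining sizes contradicts Theorem \ref{main}.
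\end{proof}

\begin{oss}
{\rm Reversing the rows of the $\alpha$-Hankel matrix $n^{-1/2}[\xi_{r+\alpha s}]$ produces an $\alpha$-Toeplitz matrix with i.i.d.\ coefficients. Likewise, if $\alpha$ divides $n$, a stack of $\alpha$ independent random Toeplitz or Hankel blocks of size $(n/\alpha)\times n$ is a row permutation of such a matrix. The factor $V_n$ therefore gives the circular law for these models, when $\alpha_n\to\infty$ and (a) or (b) holds.}
\end{oss}

\begin{oss}
{\rm Let the coefficients be real standard Gaussians, and suppose that $\alpha_n\to\infty$, $\alpha_n=n^{o(1)}$ and $\gcd(n,\alpha_n)=1$. By \cite[Theorem 1]{BMS}, the eigenvalues of the normalized $\alpha_n$-circulant equidistribute on the circle of radius $e^{-\gamma_E/2}\approx0.749$, where $\gamma_E$ is Euler's constant. By Theorem \ref{main}, those of the $\alpha_n$-Toeplitz matrix fill the unit disc. Reducing the indices modulo $n$ thus replaces the limit by a mutually singular one.}
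\end{oss}

\section{Conclusions and future work}\label{sec:fin}

We have shown that random $\alpha$-Toeplitz sequences obey the circular law for every diverging $\alpha$, when the coefficients have finite variance and an $L^1$-H\"older density. Rougher laws are covered under conditions (b) and (c) of Theorem \ref{main}.

Two questions are not settled here. The first concerns fixed $\alpha$, where the entropy bound of Lemma \ref{net} is of order $n$. We prove neither that a limit exists in that case nor that the condition $\alpha_n\to\infty$ is necessary. The second concerns unperturbed discrete coefficients, for which the only missing step is Proposition \ref{remove}. It would also be interesting to treat multilevel matrices, which calls for a version of Lemma \ref{net} in several variables.

\begin{thebibliography}{99}
\bibitem{AK} J.~Alt and T.~Kr\"uger, Inhomogeneous circular law for correlated matrices, arXiv:2005.13533.
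\bibitem{BBH} A.~S.~Bandeira, M.~T.~Boedihardjo and R.~van Handel, Matrix concentration inequalities and free probability, {\em Invent. Math.} 234 (2023); arXiv:2108.06312.
\bibitem{BC} C.~Bordenave and D.~Chafa\"{\i}, Around the circular law, {\em Probab. Surv.} 9 (2012).
\bibitem{BMS} A.~Bose, J.~Mitra and A.~Sen, Large dimensional random $k$ circulants, arXiv:0903.0128.
\bibitem{Cha} S.~Chatterjee, A generalization of the Lindeberg principle, {\em Ann. Probab.} 34 (2006).
\bibitem{GZ} A.~Guionnet and O.~Zeitouni, Concentration of the spectral measure for large matrices, {\em Electron. Comm. Probab.} 5 (2000).
\bibitem{Gur} L.~Gurvits, Classical complexity and quantum entanglement, {\em J. Comput. System Sci.} 69 (2004).
\bibitem{HL} U.~Haagerup and F.~Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, {\em J. Funct. Anal.} 176 (2000).
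\bibitem{Han} Y.~Han, The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law, arXiv:2609.01295.
\bibitem{HS} Y.~Han and Z.~Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.
\bibitem{Lou} P.~Loubaton, On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices, {\em J. Theoret. Probab.} 29 (2016).
\bibitem{Ng} E.~Ngondiep, Spectral distribution in the eigenvalues sequence of products of $g$-Toeplitz structures, {\em Numer. Math. Theory Methods Appl.} 12 (2019), 750--777.
\bibitem{NSS} E.~Ngondiep, S.~Serra-Capizzano and D.~Sesana, Spectral features and asymptotic properties for $\alpha$-circulants and $\alpha$-Toeplitz sequences: theoretical results and examples, arXiv:0906.2104.
\bibitem{RT} M.~Rudelson and K.~Tikhomirov, The sparse circular law under minimal assumptions, {\em Geom. Funct. Anal.} 29 (2019).
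\bibitem{SS} S.~Serra-Capizzano and D.~Sesana, A note on the eigenvalues of $g$-circulants (and of $g$-Toeplitz, $g$-Hankel matrices), {\em Calcolo} 51 (2014).
\bibitem{Sni} P.~\'Sniady, Random regularization of Brown spectral measure, {\em J. Funct. Anal.} 193 (2002).
\bibitem{Tao} T.~Tao, {\em Topics in Random Matrix Theory}, Amer. Math. Soc., 2012.
\bibitem{TV} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur, Random matrices: universality of ESDs and the circular law, {\em Ann. Probab.} 38 (2010).
\end{thebibliography}

\end{document}
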